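# Completeness of Ordered Cutting Planes for Bounded ILP by Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezem and Nieuwenhuis proved that four ordered cutting-plane rules suffice to refute every infeasible set of integer linear constraints in which each variable has a lower and an upper bound. We give a simpler proof. In a closed set without contradictions, we replace the smallest variable by its largest lower bound. The result is again closed and without contradictions, so induction applies. With a change in one step, the same argument proves their completeness theorem for 0-1 constraints.

## 1 Introduction

The completeness of cutting planes for integer linear programming (ILP) goes back to Gomory [8], Chvátal [3] and Schrijver [10], whose arguments rest on linear programming over the rationals. For bounded problems, Bezem and Nieuwenhuis [2] gave a direct proof of refutation completeness. By inspecting it they obtained a stronger theorem: four ordered rules suffice, and in each of them the premises determine the conclusion.

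Their proof is the simplest earlier one we know. It builds a chain of partial models and checks every constraint against them, by cases on the leading coefficient. The hardest case needs a second, inner induction, which repairs the other coefficients one at a time until a division becomes possible.

Here we prove the same theorem with a single induction, and without partial models or the repair loop. Only constraints in *one* variable are ever checked for truth. Everything else follows from one fact: if a closed set contains a bound $x\ge v$ on its smallest variable, then it stays closed when $v$ is substituted for $x$. This is a syntactic counterpart of the classical lifting of cuts from a face of a polyhedron. The theorems and rules are those of [2], and our contribution is the proof, which uses no earlier result.

Section 3 treats bounded ILP and Section 4 the 0-1 case. Section 5 has examples, Section 6 compares our argument with earlier ones, and Section 7 concludes.

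## 2 Definitions and notation

We use the setting of [2]. The variables $x_n>\dots>x_1$ range over $\mathbb Z$. A *polynomial* is an expression $a_nx_n+\dots+a_1x_1$ with integer coefficients. We write $a\mid p$ if $a$ divides every coefficient of $p$. Monomials are listed in descending order of their variables. Thus in $ax_i+p+bx_j+p'$, the variables of $p$ lie strictly between $x_i$ and $x_j$, and those of $p'$ lie below $x_j$. Both $p$ and $p'$ may be zero.

A *constraint* is an inequality $p\ge c$, where $p$ is a polynomial and $c\in\mathbb Z$. A *contradiction* is a constraint $0\ge c$ with $c>0$. A set of constraints, finite or infinite, is *feasible* if some integer assignment satisfies all its members. It is *bounded* if, for each variable $x$, it contains a *lower bound* $x\ge l$ and an *upper bound* $-x\ge -u$.

The unrestricted cutting-plane rules are

$$\textsf{Combine}:\quad\frac{p\ge c\qquad q\ge d}{ap+bq\ge ac+bd}\qquad(a,b\in\mathbb N)$$

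$$\textsf{Divide}:\quad\frac{p\ge c}{p/g\ge\lceil c/g\rceil}\qquad(p\ne0,\ g\text{ the gcd of the coefficients of }p).$$

We write $C+rD$ for the result of adding $r$ times the constraint $D$ to the constraint $C$.

For $v\in\mathbb Z$, the *image* $C[v]$ of $C$ is obtained by substituting $v$ for the smallest variable $x_1$. So the image of $p+bx_1\ge c$ is $p\ge c-bv$. We put $S[v]=\{C[v]\mid C\in S\}$, a set of constraints over $x_n,\dots,x_2$. Clearly
$$(C+rD)[v]=C[v]+rD[v].$$

## 3 Completeness for bounded ILP

The classical statement is the following.

**Theorem 1.** *From every infeasible bounded set of constraints, a contradiction can be derived by* Combine *and* Divide.

It is an immediate consequence of Theorem 2 below, which allows only these special cases of the two rules (VE means variable-eliminating).

Ordered VE Combine:
$$\frac{-ax_i+p\ge c\qquad x_i+q\ge d}{p+aq\ge c+ad}\qquad(a>0)$$

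Ordered VE Preparing Combine:
$$\frac{ax_i+p+bx_j+p'\ge c\qquad x_j+q\ge d}{ax_i+p+p'-bq\ge c-bd}\qquad(a>1,\ b<0,\ a\mid p,\ a\nmid b)$$

Ordered Preparing Combine:
$$\frac{ax_i+p+bx_j+p'\ge c\qquad x_j+q\ge d}{ax_i+p+(b+r)x_j+p'+rq\ge c+rd}\qquad(b>0,\ a\mid p,\ a\mid b+r,\ 0<r<a)$$

Ordered Exact Divide:
$$\frac{ax_i+p\ge c}{x_i+p/a\ge\lceil c/a\rceil}\qquad(a>1,\ a\mid p)$$

Each of the three Combine rules derives $C+rD$ from its premises $C$ and $D$. Neither its side conditions nor the factor $r$ depend on the right-hand sides, or on the coefficients of variables below the largest variable of $D$.

**Theorem 2** (Bezem and Nieuwenhuis). *From every infeasible bounded set of constraints, a contradiction can be derived by the four ordered rules.*

*Proof.* We show by induction on $n$ that a bounded set $S$ that is closed under the four rules and contains no contradiction is feasible. Applied to the closure of the given set, this proves the theorem. The case $n=0$ is trivial, so let $n>0$ and write $x$ for $x_1$.

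*Step 1: $S$ has a largest lower bound $x\ge v$, and $S[v]$ contains no contradiction.*

Let $x\ge w$ be in $S$. For every $-ax\ge c$ in $S$ with $a>0$, Ordered VE Combine puts $0\ge c+aw$ in $S$, so $-aw\ge c$. In particular $w$ is at most the upper bound of $x$, so there is a largest such $w$, say $v$. For every $ax\ge c$ in $S$ with $a>0$, the bound $x\ge\lceil c/a\rceil$ is in $S$ (by Ordered Exact Divide if $a>1$), so $av\ge c$. Hence $v$ satisfies every constraint of $S$ that has no variable other than $x$. That is, $S[v]$ contains no contradiction.

*Step 2: $S[v]$ is closed.*

Suppose a Combine rule applies to $C[v]$ and $D[v]$, with $C,D\in S$. As $x$ is below the largest variable of $D[v]$, the same rule applies to $C$ and $D$, with the same factor $r$. So $C+rD\in S$, and its image is the required conclusion.

Suppose Ordered Exact Divide applies to $ax_i+p\ge c$ in $S[v]$. Then, for some $b\in\mathbb Z$, the set $S$ contains
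$$C_b:\qquad ax_i+p+bx\ \ge\ c+bv .$$
We may assume $a\mid b$. Indeed, if $a\nmid b$, one of the two Preparing rules applies to $C_b$ and $x\ge v$. It gives $C_0$ if $b<0$, and $C_{b+r}$ with $a\mid b+r$ if $b>0$. Now Ordered Exact Divide puts
$$x_i+p/a+(b/a)x\ \ge\ \lceil c/a\rceil+(b/a)v$$
in $S$. Its image is the required conclusion $x_i+p/a\ge\lceil c/a\rceil$.

Finally, $S[v]$ inherits the bounds of $x_n,\dots,x_2$. By induction it has a solution, and setting $x=v$ extends this to a solution of $S$. □

We add three remarks.

1. Step 1 is just the theorem for one variable. Step 2 uses only that $S$ is closed and contains $x\ge v$.
2. Unfolding the induction gives the lexicographically least solution, comparing $x_1$ first. This is also the model of [2], but here it never has to be defined or evaluated.
3. It is noted in [2] that the variables may form an infinite well-ordered set, each constraint mentioning finitely many of them. This extension follows from Theorem 2, in fact for any linear order. The product of the finite ranges of the variables is compact, so an infeasible bounded set has a finite infeasible subset that includes bounds for its own variables.

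## 4 0-1 solutions

A set is *0-1 bounded* if it contains the *Boolean bounds* $x\ge0$ and $-x\ge-1$ for each variable $x$. For such sets, the Preparing rules are replaced in [2] by two rules whose second premise is a Boolean bound.

Upper 1 Combine:
$$\frac{ax_i+p+bx_j+p'\ge c\qquad -x_j\ge-1}{ax_i+p+(b-r)x_j+p'\ge c-r}\qquad(a\mid p,\ a\mid b-r,\ 0<r<a)$$

Lower 0 Combine:
$$\frac{ax_i+p+bx_j+p'\ge c\qquad x_j\ge0}{ax_i+p+(b+r)x_j+p'\ge c}\qquad(a\mid p,\ a\mid b+r,\ 0<r<a)$$

**Theorem 3** (Bezem and Nieuwenhuis). *From every infeasible 0-1 bounded set of constraints, a contradiction can be derived by Ordered VE Combine, Ordered Exact Divide, Upper 1 Combine and Lower 0 Combine.*

*Proof.* Run the same induction for 0-1 bounded sets closed under these rules. Step 1 is unchanged and gives $v\in\{0,1\}$. The set $S[v]$ is again 0-1 bounded.

In Step 2, Combine inferences lift as before. For the two new rules, take for $D$ the Boolean bound on $x_j$, which belongs to $S$ and is its own image. It remains to justify the assumption $a\mid b$. Suppose $a\nmid b$. If $v=0$, Lower 0 Combine turns $C_b$ into $C_{b+r}$ with $a\mid b+r$. If $v=1$, Upper 1 Combine turns $C_b$ into $C_{b-r}$ with $a\mid b-r$. □

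## 5 Examples and counterexamples

In this section the variables are $y>x$, and the rules are those of Theorem 2. We first illustrate the only inference that does not lift directly.

*Example 1.* Let a closed set $S$ contain $2y+x\ge2$ and $x\ge1$. Then $S[1]$ contains $2y\ge1$, which divides to $y\ge1$. The preimage $2y+x\ge 2$ cannot be divided. However, Ordered Preparing Combine gives $2y+2x\ge3$, which has the same image. This constraint divides to $y+x\ge2$, whose image is $y\ge1$. □

Arbitrary substitutions do not preserve closedness.

*Example 2.* The set $\{2y+x\ge2\}$ is closed, since no rule applies, but its image under $x=1$ is not. So Step 2 needs the bound $x\ge v$. The set $\{y\ge0,\ y+2x\ge1\}$ is also closed, but substituting $y=0$ gives $\{0\ge0,\ 2x\ge1\}$, which is not. So Step 2 needs the substituted variable to be the smallest. □

Could the proof be shortened by leaving out a rule? It cannot, because each rule is necessary.

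*Example 3.* Take the four bounds $x\ge0$, $-x\ge0$, $y\ge0$, $-y\ge0$. From them only $0\ge0$ can be derived. Adding any one of
$$-x\ge1,\qquad 2y-x\ge1,\qquad 2y+x\ge1,\qquad 2x\ge1$$
makes the set infeasible. The added constraint can be a premise of only one rule: respectively the first, second, third and fourth ordered rule of Section 3. Without that rule, no contradiction is derivable. □

## 6 Related work

The closest work is [2], which follows the model-construction method for ordered resolution. We keep one of its ingredients: adding a multiple of a constraint with leading coefficient 1 in order to make a division exact. This device also appears in the computation of tight constraints by Jovanović and de Moura [9]. In [2] it is iterated over the variables of a constraint, using a defining constraint for the value of each variable. The iteration needs an invariant and a termination argument. In our proof the device is applied once, with a plain bound, and the induction on $n$ accounts for the remaining variables.

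Fixing a variable and lifting inferences back is a familiar way to prove resolution complete; see Anderson and Bledsoe [1]. For cutting planes, the corresponding tool is Schrijver's lemma [10] that taking the Chvátal closure of a rational polyhedron commutes with passing to a face. Its proof tilts a cut by a multiple of an inequality defining the face, just as we pass from $C_b$ to $C_{b+r}$. Cook, Coullard and Turán [4], Dadush and Tiwari [6], and Fleming et al. [7] use such lifting to turn branching arguments into cutting-plane refutations. Cornuéjols and Patil [5] study the commutation property for other families of cuts.

These polyhedral arguments allow arbitrary nonnegative combinations of inequalities, and rely on Farkas' lemma to express cuts as derivations. They therefore do not give Theorems 2 and 3. On the other hand, [10] also covers unbounded rational polyhedra and the whole integer hull, which we do not treat. What we add is the observation that the *ordered* rules survive substitution for the *smallest* variable, and that this reduces their completeness to the one-variable case.

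## 7 Conclusions and further work

For bounded constraint sets, refutation completeness of the ordered rules follows from the one-variable case and the preservation of closedness under one substitution. The same two steps handle the 0-1 rules.

Our argument gives no comparison of proof lengths between the ordered and the unrestricted rules, a question raised in [2]. It would also be interesting to know which redundancy criteria are preserved by the substitution of Step 2.
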